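# Iterative Bayesian inversion with heavy-tailed mixtures: large sample rates without bounded weights and with adaptive shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract** The known error bound for the iterative adaptive Gaussian mixture smoother assumes bounded importance weights, a fixed number of iterations and prescribed weight shrinkage. We remove these assumptions for resampling kernels with polynomial tails, in a class of models that includes Gaussian priors with Lipschitz measurement operators. Suppose the shrinkage factor stays away from zero and the tail index and bandwidth are suitably chosen. With $N$ particles in dimension $d$, the error beyond the decaying prior bias is then $O(N^{-1/2})$ for $d\le3$, and $O(N^{-\kappa})$ for any given $\kappa<d/(3d-4)$ for $d\ge4$. This holds uniformly over $\exp(N^\delta)$ iterations if the linear update uses bounded covariance matrices, and over $N^\delta$ iterations if it uses the sample covariance. For $d\ge5$, with constant shrinkage and an inactive linear update, no positive symmetric kernel of finite variance and no bandwidth gives a larger exponent for both posterior expectations and the normalizing constant. For shrinkage by the effective sample size and a narrower range of bandwidths, the prior bias decays doubly exponentially. For $d\le3$, the error $O(N^{-1/2})$ is then reached in $\log_2\log N+O(1)$ iterations.

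**Keywords** Bayesian estimation · Ensemble methods · Iterative importance sampling · Heavy-tailed kernels · Weight shrinkage

**Mathematics Subject Classification (2020)** 65C05 · 62F15 · 62G07

## 1 Introduction

In reservoir engineering and other geosciences, the posterior distribution of the model parameters must be approximated from a limited number of expensive simulations. Ensemble Kalman methods are stable but biased in nonlinear models. Importance sampling is consistent, but its weights tend to collapse. The adaptive Gaussian mixture filter [14] lies between the two: it makes a damped Kalman update and shrinks the importance weights towards uniform weights. Its large sample properties are studied in [13].

Stordal [12] turned this filter into an iterative smoother, denoted IAGS, and analysed it for a general resampling kernel. Let $\mu$ be the prior, $\pi$ the posterior and $\widehat\Psi_j$ the approximation after $j$ iterations with $N$ particles and bandwidth $h=N^{-1/4}$. His main theorem bounds the error for a smooth bounded $f$ by

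$$
\mathbf E|\widehat\Psi_j(f)-\pi(f)|\le \frac{\|f\|_\infty B}{\sqrt N}\Big(1+\sum_{\ell=1}^{j-1}\prod_{k=\ell+1}^j\beta_k\Big)+|\mu(f)-\pi(f)|\prod_{k=1}^j\beta_k, \tag{1.1}
$$

where $\beta_k$ is the share of uniform weights at iteration $k$.

The theorem assumes an almost sure upper bound on the importance weights and an almost sure lower bound on their average. These are conditions on the output of the algorithm, and we show in Section 4 that the first cannot hold with a constant independent of $N$. In addition, $B$ depends on the number of iterations. The adaptive shrinkage used in practice is not covered, although [12] conjectures a similar result for it.

Importance sampling with kernel proposals goes back to [7, 15, 16]. The closest recent theory is that of Delyon and Portier [5], continued in [2, 10]. It gives convergence of the proposal and central limit theorems in every dimension, for algorithms that add a fixed defensive density and keep $Nh^d$ large. For a single step without a defensive density, the general bound in [1] contains the square root of the mean $L^1$ error of the proposal. Mixture-weighted ensemble Kalman filters are proved consistent in [9] under a finite variance condition on the weights.

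These results do not apply to IAGS. It has no defensive density, and its shrinkage and linear update cause a bias of order $h^2$. An analysis that needs $Nh^d\to\infty$ therefore cannot pass the rate $N^{-2/d}$.

We show that a kernel with polynomial tails keeps the iteration stable even in a range of bandwidths where $Nh^d\to0$. Under conditions on the model alone, which hold for Gaussian priors with Lipschitz measurement operators, we obtain three results.

1. For shrinkage factors bounded away from zero, Theorem 1 bounds the error in every dimension, with one constant for a number of iterations that grows with $N$. After tuning the kernel and bandwidth, the exponent is $1/2$ for $d\le3$ and arbitrarily close to $d/(3d-4)>1/3$ for $d\ge4$.
2. For somewhat larger bandwidths, Theorem 2 treats adaptive shrinkage and replaces the product in (1.1) by $\exp(-c2^j)$. It includes $h=N^{-1/4}$ when $d\le3$ and the tails are heavy enough, and proves the conjecture of [12] in that setting.
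3. For $d\ge5$, constant shrinkage and an inactive linear update, Theorem 3 shows that $d/(3d-4)$ is the best exponent over all bandwidths and all kernels admitted in [12], if the normalizing constant is to be estimated as well.

Section 2 defines the algorithm and Section 3 states the results. Section 4 discusses tuning and compares the results with (1.1), and Section 5 concludes. The proofs are in the Appendix.

## 2 Bayesian estimation

Let $X\in\mathbb R^d$ have prior density $\mu$. We observe a value $y$ of $\mathcal G(X)$ plus centred Gaussian noise with positive definite covariance $R$. With $\|u\|_V^2=u^TV^{-1}u$ and $\nu(f)=\int f\,d\nu$, the likelihood and posterior are

$$
g(x)=\exp\{-\tfrac12\|y-\mathcal G(x)\|_R^2\},\qquad \pi=\mu g/\mu(g).
$$

We use the same symbol for a density and its measure.

### 2.1 Iterative importance sampling

Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ iterations. Given $\mathcal F_{j-1}$, the particles $X_j^1,\dots,X_j^N$ are drawn independently from a proposal $q_j$, with $q_1=\mu$. Put

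$$
\eta_j=\frac1N\sum_{i=1}^N\delta_{X_j^i},\qquad w_j=\frac{\pi}{q_j},\qquad S_j=\eta_j(w_j),\qquad \rho_j=\pi(w_j)=q_j(w_j^2)\ge1 .
$$

The usual estimate of the normalizing constant $\mu(g)$ is $\mu(g)S_j$, so $S_j-1$ is its relative error.

### 2.2 Iterative adaptive Gaussian mixture smoother

Let $K$ be a probability density and $K_h(u)=h^{-d}K(u/h)$. Let $\Sigma_j$ be a positive semidefinite matrix representing the covariance of $(X,\mathcal G(X))$, with blocks $\Sigma_j^{XG}$ and $\Sigma_j^{GG}$. Iteration $j$ has the following steps.

1. Sample $X_j^1,\dots,X_j^N$ from $q_j$ and set $R_j=R+h^2\Sigma_j^{GG}$.
2. Make the linear update $\widehat X_j^i=X_j^i+h^2\Sigma_j^{XG}R_j^{-1}(y-\mathcal G(X_j^i))$.
3. Compute normalized weights $\widehat W_j^i\propto\widehat w_j(X_j^i)$, where
$$
\widehat w_j(x)=\frac{\mu(x)}{\mu(g)q_j(x)}\exp\{-\tfrac12\|y-\mathcal G(x)\|_{R_j}^2\}.
$$
If all of them vanish, take $\widehat W_j^i=1/N$.
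4. Choose a shrinkage factor $\alpha_j\in(0,1]$, put $\beta_j=1-\alpha_j$, and set
$$
\widehat\Psi_j=\sum_{i=1}^N\Big(\alpha_j\widehat W_j^i+\frac{\beta_j}N\Big)\delta_{\widehat X_j^i},\qquad q_{j+1}=\widehat\Psi_j*K_h .
$$

As in the asymptotic analysis of [12], the kernel is fixed and the observations are not perturbed. Both $\Sigma_j$ and $\alpha_j$ may be any $\mathcal F_j$-measurable choices. The adaptive rule of [14] is

$$
\alpha_j=\Big(N\sum_{i=1}^N(\widehat W_j^i)^2\Big)^{-1}. \tag{2.1}
$$

We write $\varepsilon_j=\beta_1\cdots\beta_j$ and $\varepsilon_0=1$.

## 3 Large sample asymptotics of IAGS

We follow [12] in splitting $\widehat\Psi_j$ into a weighted and a uniform part, which gives a recursion for the error. The new task is to control $\rho_j$ without assuming anything about the weights.

For each point $x$, we find the smallest ball around $x$ whose posterior mass the current sample estimates reliably. If its radius is $r\ge h$ and the kernel has tail index $s$, the particles in the ball make $q_{j+1}(x)$ at least of order $(h/r)^s\pi(x)$. This is useful even when $r$ is much larger than $h$. Integration over $x$ bounds $\rho_{j+1}$ in terms of a power of $\rho_j$ that is less than one, so errors do not accumulate. The influence of kernel tails on likelihood-type losses is known in density estimation from Hall [8].

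### 3.1 Assumptions and definitions

Let $\langle x\rangle=1+|x|$, and let $B(x,r)$ be the ball with centre $x$ and radius $r$. Test functions $f$ belong to $C_b^2$. We write $\|f\|_*$ for the largest supremum norm among $f$ and its partial derivatives of order one and two.

**H1** $\mathcal G$ is measurable with $|\mathcal G(x)|\le C\langle x\rangle$, and $\langle x\rangle^n\mu(x)$ is bounded for every $n$.

**H2** There are $c>0$ and $k_0\ge0$ with $\pi(B(x,r))\ge c\,r^d\pi(x)\langle x\rangle^{-k_0}$ for all $x$ and $0<r\le1$.

**H3** $K$ is symmetric, and $c\langle u\rangle^{-d-s}\le K(u)\le C\langle u\rangle^{-d-s}$ for some $s>2$.

**H4** Either (a) $\|\Sigma_j\|\le L$ for all $j$ and a constant $L$, or (b) $\Sigma_j$ is the sample covariance of $(X_j^i,\mathcal G(X_j^i))_{i\le N}$.

**H5** (Theorem 2 only.) $\|K(\cdot+u)-K\|_1+\|\pi(\cdot+u)-\pi\|_1\le C|u|$.

The Student density with $s$ degrees of freedom meets the conditions on $K$. If $\mu$ is Gaussian and $\mathcal G$ is Lipschitz, then $|\nabla\log\pi|\le C\langle x\rangle$ almost everywhere. Hence $\nabla\pi$ is integrable and $\pi\ge c\pi(x)$ on $B(x,r/\langle x\rangle)$, so all conditions on the model hold, with $k_0=d$.

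Except in Theorem 3, we take $h=N^{-b}$ with $0<b<1/s$. We define

$$
D=\max\{d,\ s+d/2\},\qquad \kappa(d,s)=\frac{2d}{4d+s(d-4)} .
$$

The horizon $J_N$ is $\exp(N^\delta)$ under H4(a) and $N^\delta$ under H4(b).

Fix $a\in(0,1]$, which will be a lower bound for $\alpha_j$. The positive constants $c,C,\delta$ may change from line to line. They depend on the model, on $K,L,a,b$ and on other fixed exponents, but never on $N$, $j$ or $f$. We always take $N\ge N_0$ for a constant $N_0$ of the same kind. An event at iteration $j$ holds *with overwhelming probability* (w.o.p.) if its probability given $\mathcal F_{j-1}$ is at least $1-\exp(-N^\delta)$.

Finally, let

$$
\varphi(x)=\min\{\langle x\rangle^2,N^{1/2+1/s}\},\qquad t_j=\frac{\varphi\mu}{\mu(g)q_j},\qquad M=\frac{\mu(\langle x\rangle^2)}{\mu(g)}\ge1 .
$$

We call $q_j$ *confined* if $q_j(\varphi)\le6M/a$ and either $q_j=\mu$ or $q_j\ge c_0h^s\langle x\rangle^{-d-s}$. The constant $c_0$ is fixed in the proof of Lemma 1. The first proposal is confined.

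### 3.2 Main results

**Lemma 1** *Assume H1, H3 and H4(a). If $q_j$ is confined, then w.o.p.*

$$
|S_j-1|\le N^{-\delta},\qquad \eta_j(t_j)\le2M,\qquad \eta_j(\varphi)\le6M/a+1. \tag{3.1}
$$

*If (3.1) holds and $\alpha_j\ge a$, then $q_{j+1}$ is confined.*

Lemma 1 prevents the ensemble from drifting away. By itself it gives only $\rho_j\le Ch^{-s}$. The next lemma provides the contraction.

**Lemma 2** *Assume H1–H3 and H4(a). Fix $0<\gamma<s/D$ and $0<\tau<1$, and put $v_j=N^{\tau-1}\rho_j$ and $m=d+s+k_0$. If $q_j$ is confined, then w.o.p. the following holds whenever $\alpha_j\ge a$. There is a function $u\ge0$ with*

$$
w_{j+1}\le C\langle x\rangle^m+u,\qquad \pi(u)\le Ch^{-s}v_j^{\gamma}, \tag{3.2}
$$

*and there is a set $E$ with $\pi(E)\le\exp(-N^\tau/16)$ outside which*

$$
w_{j+1}\le Ch^{-s\tau}+Ch^{-s}v_j^{(1-\tau)s/(2d+2s)}. \tag{3.3}
$$

The two lemmas lead to the main bound.

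**Theorem 1** *Assume H1–H4, $h=N^{-b}$ with $0<b<1/s$, and $\alpha_j\ge a$ for all $j$. Fix $0<\theta<D/(D-s)$ and put*

$$
r_N=N^{-1/2}+h^2+(Nh^s)^{-\theta/2}.
$$

*There are $B,\delta,N_0>0$ such that for $N\ge N_0$, $1\le j\le J_N$ and $f\in C_b^2$,*

$$
\mathbf E\big|\widehat\Psi_j(f)-\pi(f)-\varepsilon_j(\mu(f)-\pi(f))\big|\le B\|f\|_*r_N,\qquad \mathbf E|S_j-1|\le Br_N .
$$

The theorem identifies the bias inherited from the prior, including its sign. It requires $Nh^s\to\infty$, a condition that does not involve the dimension.

**Corollary 1** *In the setting of Theorem 1 with deterministic $\alpha_j$,*

$$
\mathbf E|\widehat\Psi_j(f)-\pi(f)|\le B\|f\|_*N^{-\kappa}+|\mu(f)-\pi(f)|\prod_{k=1}^j\beta_k
$$

*holds in the following cases.*

*(i) $d\le3$, $2<s<4-d/2$, $b=1/4$ and $\kappa=1/2$.*

*(ii) $d\ge4$, $b=\kappa(D,s)/2$ and any $\kappa<\kappa(D,s)$. As $s\downarrow2$, $\kappa(D,s)$ tends to $d/(3d-4)$.*

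The rule (2.1) guarantees only $\alpha_j\ge1/N$, so Theorem 1 does not apply to it directly. It turns out to remove the prior bias much faster than any constant $\alpha<1$.

**Theorem 2** *Assume H1–H5 and $h=N^{-b}$ with $0<b<1/D$, and let $\alpha_j$ be given by (2.1). There are $B,c,\delta,N_0>0$ such that for $N\ge N_0$, $1\le j\le J_N$ and $f\in C_b^2$,*

$$
\mathbf E|\widehat\Psi_j(f)-\pi(f)|\le B\|f\|_*(N^{-1/2}+h^2)+|\mu(f)-\pi(f)|\exp(-c2^j).
$$

*For fixed $j$, and with $\rho_1=\mu(g^2)/\mu(g)^2$,*

$$
\limsup_{N\to\infty}\mathbf E|\widehat\Psi_j(f)-\pi(f)|\le|\mu(f)-\pi(f)|\,(1-1/\rho_1)^{2^{j-1}} .
$$

If $d\le3$ and $s<4-d/2$, then $D<4$ and $b=1/4$ is allowed. The error is then $O(N^{-1/2})$ after $\log_2\log N+O(1)$ iterations. The reason is that a proposal containing the share $1-\varepsilon$ of the posterior has relative effective sample size at least $1-\varepsilon$. Each iteration therefore squares the remaining share of the prior.

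The last result shows that the loss in higher dimensions is real. We call the linear update *inactive* if $\Sigma_j=0$ for all $j$ or if $\mathcal G\equiv y$.

**Theorem 3** *Let $d\ge5$ and $2\le s\le4$. Assume H1, an inactive linear update and $\alpha_j\equiv\alpha\in(0,1)$. Let $K$ be any positive symmetric density with finite moments of every order below $s$, and let $h=h(N)\in(0,1]$ be arbitrary. For $j=j(N)\ge(\log N)^2$, put*

$$
\varpi_N=\max_{k\le j}\mathbf E\big[|S_k-1|\,\mathbf 1\{|S_k-1|>1/2\}\big].
$$

*There is $f\in C_b^2$, depending only on $\pi$, such that for every $\kappa>\kappa(d,s)$ and all large $N$,*

$$
\mathbf E|\widehat\Psi_{j-1}(f)-\pi(f)|+\mathbf E|\widehat\Psi_j(f)-\pi(f)|+\varpi_N\ge N^{-\kappa}.
$$

*The term $\varpi_N$ can be omitted if, in addition, H2 and H3 hold with this $s$, $h=N^{-b}$ with $0<b<1/s$, and $j\le\exp(N^\delta)$ for a small enough $\delta$.*

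Taking $s=2$ covers every positive symmetric kernel of finite variance. None of them achieves both estimates of Theorem 1 with an exponent above $\kappa(d,2)=d/(3d-4)$. Since the model $\mathcal G\equiv y$ is included, no rule for $\Sigma_j$ avoids this limit over the whole class of models.

For $d\ge5$ and $2<s\le\min\{4,d/2\}$ we have $D=d$. The exponent in Corollary 1(ii) is then optimal over $0<b<1/s$ for posterior expectations alone.

## 4 Implementation and comparison with the earlier bound

A Student kernel requires no additional evaluations of $\mathcal G$, and the linear update keeps its Gaussian form. Table 1 compares the resulting exponents with the limit $2/d$ that the bias $h^2$ imposes when $Nh^d\ge1$.

**Table 1** Limiting exponents of the error

| $d$ | 4 | 5 | 10 | 31 | $\to\infty$ |
|---|---|---|---|---|---|
| Bandwidths with $Nh^d\ge1$ | 1/2 | 2/5 | 1/5 | 2/31 | 0 |
| Corollary 1, $s\downarrow2$ | 1/2 | 5/11 | 5/13 | 31/89 | 1/3 |

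Our assumptions restrict the kernel and the model in ways that those of [12] do not. Two remarks explain why conditions of a different type are needed.

**Remark 1** The weights have no almost sure bound independent of $N$, for any kernel of finite variance. Assume H1 and H4. Choose a ball $U$ with $\mu(U)>0$ such that the concentric ball $U'$ of triple radius has $\pi(U')\le1/2$. With positive probability all initial particles lie in $U$, and the update then moves them by $O(h^2)$. On this event, Chebyshev's inequality gives $q_2(\mathbb R^d\setminus U')\le Ch^2$, so $\|w_2\|_\infty\ge ch^{-2}$.

The constant $B$ constructed in [12] is at least $\mu(g)$ times the assumed bound on $w_2$. For $h=N^{-1/4}$ and two or more iterations, it is therefore at least $c\sqrt N$, and the right side of (1.1) does not tend to zero.

**Remark 2** Theorem 1 fails for the Gaussian kernel. Let $d\ge5$, $h=N^{-1/4}$ and $j\ge2$. With probability tending to one, all new particles lie in the union $U$ of the balls $B(\widehat X_{j-1}^i,h\log N)$. The conditional mean of $\eta_j(w_j\mathbf 1_U)$ is $\pi(U)\le CN(h\log N)^d\to0$. Hence $S_j\to0$ in probability.

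## 5 Summary and conclusions

For kernels with polynomial tails, the error of IAGS can be bounded from assumptions on the model, uniformly over a growing number of iterations. The Monte Carlo rate is attained for $d\le3$, and an exponent above $1/3$ is attainable in every dimension. For $d\ge5$, the limiting exponent $d/(3d-4)$ is optimal in the sense of Theorem 3. For $b<1/D$, adaptive shrinkage reduces the prior bias doubly exponentially.

The constants depend on the dimension and on the model, so the results give no guarantee for small ensembles in large models. We have not treated adaptive shrinkage for $b\ge1/D$, nor decided whether the exponent $1/2$ is attained for $d=4$.

## Appendix: Proofs of lemmas and theorems

We use four standard facts about independent variables $Y_1,\dots,Y_N$, with average $\bar Y$.

- **Bernstein's inequality** [3]. If the $Y_i$ are identically distributed, $0\le Y_i\le CN^{1-\delta_0}$ and $\mathbf EY_i\le C$, then $\mathbf P(|\bar Y-\mathbf E\bar Y|>N^{-\delta_0/4})\le2\exp(-cN^{\delta_0/2})$.
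- **Maurer's inequality** [11]. If the $Y_i\ge0$ are identically distributed, then $\mathbf P(\bar Y<\mathbf EY_1/2)\le\exp\{-N(\mathbf EY_1)^2/(8\mathbf EY_1^2)\}$.
- **McDiarmid's inequality** [3]. If changing one argument changes $F=F(Y_1,\dots,Y_N)$ by at most $\ell$, then $\mathbf P(F>\mathbf EF+t)\le\exp\{-2t^2/(N\ell^2)\}$.
- **The Marcinkiewicz–Zygmund inequality** [4]. If the $Y_i$ are centred, then $\mathbf E|\sum Y_i|\ge c\,\mathbf E(\sum Y_i^2)^{1/2}$ for an absolute constant $c$.

We first work under H4(a), and treat H4(b) after the proof of Theorem 2. Put $\omega=h^2+N^{-1/2}$. The matrix $R^{-1}-R_j^{-1}$ is positive semidefinite with norm at most $Ch^2$. Thus H1 gives

$$
|\widehat X_j^i-X_j^i|\le Ch^2\langle X_j^i\rangle,\qquad w_j\le\widehat w_j\le w_j\exp(Ch^2\langle x\rangle^2). \tag{A.1}
$$

Since $\varphi\ge1$ and $\min\{1,h^2\langle x\rangle^2\}\le\omega\varphi$, we have

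$$
\widehat w_j\le\varphi\widehat w_j\le t_j,\qquad 0\le\widehat w_j-w_j\le\widehat w_j\min\{1,Ch^2\langle x\rangle^2\}\le C\omega t_j. \tag{A.2}
$$

By H3,

$$
K_h(u)\ge ch^s(h+|u|)^{-d-s}. \tag{A.3}
$$

### Proof of Lemma 1

If $q_j=\mu$, then $t_j\le CN^{1/2+1/s}$. Otherwise $t_j\le Ch^{-s}$ by H1. Hence $w_j$, $t_j$ and $\varphi$ are bounded by $CN^{1-\delta_0}$, where $\delta_0=\min\{1-bs,\ 1/2-1/s\}>0$. Their means under $q_j$ are $1$, at most $M$, and at most $6M/a$. Bernstein's inequality gives (3.1).

On that event, (A.2) yields

$$
\sum_i\widehat W_j^i\varphi(X_j^i)\le\eta_j(t_j)/S_j\le4M. \tag{A.4}
$$

We have $\varphi(x+u)\le\varphi(x)(1+|u|/\langle x\rangle)^2$. If $\alpha_j\ge a$, it follows from (A.1) that

$$
\widehat\Psi_j(\varphi)\le(1+Ch^2)\{4M+(1-a)(6M/a+1)\}\le(1+Ch^2)(6M/a-M).
$$

Therefore $q_{j+1}(\varphi)\le(1+Ch)\widehat\Psi_j(\varphi)\le6M/a$ for large $N$.

By Markov's inequality, $\widehat\Psi_j$ gives mass at least $1/2$ to $\{\langle x\rangle^2\le12M/a\}$. Then (A.3) gives $q_{j+1}\ge c_0h^s\langle x\rangle^{-d-s}$, with $c_0$ depending only on $K$ and $M/a$. ∎

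### Proof of Lemma 2

It suffices to consider points with $\pi(x)>0$. Let $\sigma$ be the measure with density $\pi^2/q_j$, whose total mass is $\rho_j$. Let $\mathcal R=\{h,2h,4h,\dots\}\cap(0,1]$. Call $r\in\mathcal R$ *resolved at $x$* if

$$
\pi(B(x,r))^2\ge N^{\tau-1}\sigma(B(x,r)).
$$

Let $r(x)$ be the smallest resolved radius, or $\infty$ if there is none. It is determined by $\mathcal F_{j-1}$. Define

$$
E=\{x:\ r(x)<\infty,\ \ \eta_j(w_j\mathbf 1_{B(x,r(x))})<\tfrac12\pi(B(x,r(x)))\}.
$$

By Maurer's inequality, each $x$ belongs to $E$ with conditional probability at most $\exp(-N^\tau/8)$. Fubini's theorem and Markov's inequality show that $\pi(E)\le\exp(-N^\tau/16)$ w.o.p. From now on we assume this bound, (3.1) and $\alpha_j\ge a$.

*A pointwise bound.* Let $x\notin E$ and $r=r(x)<\infty$. Since $\eta_j(\widehat w_j)\le2M$ and $\widehat w_j\ge w_j$, the particles in $B(x,r)$ have total weight $\sum\widehat W_j^i\ge\pi(B(x,r))/(4M)$. By (A.1), each of them satisfies $h+|x-\widehat X_j^i|\le Cr\langle x\rangle$. Now (A.3) and H2 give

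$$
q_{j+1}(x)\ge c(h/r)^s\pi(x)\langle x\rangle^{-m}.
$$

The proof of Lemma 1 also gives $q_{j+1}\ge c_0h^s\langle x\rangle^{-d-s}$. Together,

$$
w_{j+1}(x)\le Ch^{-s}\langle x\rangle^m\min\{r(x)^s,\pi(x)\},\qquad x\notin E, \tag{A.5}
$$

including when $r(x)=\infty$.

If $r(x)=h$, the right side is at most $C\langle x\rangle^m$. It is also at most $C\langle x\rangle^m(h^{-s}\pi(x))^\tau\le Ch^{-s\tau}$, by H1.

If $r(x)>h$, let $r=r(x)/2$ when $r(x)$ is finite, and $r=\max\mathcal R>1/2$ otherwise. As $\pi$ is bounded, (A.5) remains true with $r$ in place of $r(x)$ and a larger $C$. This radius is unresolved, so H2 gives

$$
r^{2d}\pi(x)^2\le C\langle x\rangle^{2k_0}N^{\tau-1}\sigma(B(x,r)). \tag{A.6}
$$

*Proof of (3.3).* For such $x$ and $r$, put $z=\min\{r^s,\pi(x)\}$. By (A.6),

$$
z^{1+d/s}\le r^d\pi(x)\le C\langle x\rangle^{k_0}v_j^{1/2}.
$$

Insert this in $z\le z^{1-\tau}\pi(x)^\tau$. The factor $\pi^\tau$ absorbs all powers of $\langle x\rangle$ in (A.5), and (3.3) follows.

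*Proof of (3.2).* Let $u=w_{j+1}$ on $E\cup\{r(x)>h\}$ and $u=0$ elsewhere. Since $w_{j+1}\le Ch^{-s}$ and $v_j\ge1/N$, the set $E$ contributes at most $Ch^{-s}v_j^\gamma$ to $\pi(u)$.

The condition $\gamma<s/D$ says that $d\gamma/s<\min\{1,2-2\gamma\}$. Choose $\vartheta$ strictly between these two numbers. Use $z\le r^{s\vartheta}\pi(x)^{1-\vartheta}$ in (A.5), and multiply by the $\gamma$th power of the ratio of the right side of (A.6) to its left side. Summing over the possible radii gives

$$
\pi(u\mathbf 1_{E^c})\le Ch^{-s}N^{(\tau-1)\gamma}\sum_{r\in\mathcal R}r^{s\vartheta-d\gamma}\int\langle x\rangle^{m+2k_0}\pi(x)^{2-\vartheta-2\gamma}\Big(\frac{\sigma(B(x,r))}{r^d}\Big)^\gamma dx .
$$

The power of $\pi$ is positive, and $\int r^{-d}\sigma(B(x,r))\,dx=C\rho_j$. By Hölder's inequality and H1, each integral is at most $C\rho_j^\gamma$. The sum over $r$ is bounded because $s\vartheta>d\gamma$. ∎

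### Proof of Theorem 1 and Corollary 1

Choose $\gamma<s/D$ with $1/(1-\gamma)>\theta$. Then choose $\tau$ so small that

$$
\big(N^{\tau\gamma}/(Nh^s)\big)^{1/(1-\gamma)}\le(Nh^s)^{-\theta}.
$$

Let $\Omega_j\in\mathcal F_j$ be the event that the conclusions of both lemmas hold at iterations $1,\dots,j$, and let $\Omega_0$ be the whole space. By induction, $\mathbf P(\Omega_j^c)\le j\exp(-N^\delta)$. After decreasing $\delta$, this gives $\mathbf P(\Omega_j^c)\le1/N$ for $j\le J_N$.

Put $x_j=\rho_j/N$. On $\Omega_j$, (3.2) and Young's inequality give

$$
x_{j+1}\le\frac CN+\frac{CN^{\tau\gamma}}{Nh^s}x_j^\gamma\le\frac{x_j}2+\frac CN+C(Nh^s)^{-\theta}.
$$

Since $\rho_1\le1/\mu(g)$, we obtain

$$
(\rho_j/N)^{1/2}\le Cr_N\quad\text{on }\Omega_{j-1}. \tag{A.7}
$$

The bound for $S_j$ follows, because $\mathbf E[|S_j-1|\mid\mathcal F_{j-1}]\le\min\{2,(\rho_j/N)^{1/2}\}$.

We may assume $\pi(f)=0$ and $\|f\|_*\le1$. Put $\widehat\Psi_0=\mu$ and $\Delta_j=\widehat\Psi_j(f)-\varepsilon_j\mu(f)$. Then $\Delta_0=0$, $|\Delta_j|\le2$ and

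$$
\Delta_j-\beta_j\Delta_{j-1}=\widehat\Psi_j(f)-\beta_j\widehat\Psi_{j-1}(f).
$$

Three estimates hold on $\Omega_j$.

- By (A.1), $|f(\widehat X_j^i)-f(X_j^i)|\le C\omega\varphi(X_j^i)$. By (3.1) and (A.4), replacing $\widehat X_j^i$ by $X_j^i$ thus changes $\widehat\Psi_j(f)$ by at most $C\omega$.
- By (A.2) and (3.1), $|\sum_i\widehat W_j^if(X_j^i)|\le2|\eta_j(w_jf)|+C\omega$.
- By Taylor's formula and the symmetry of $K$, $|q_j(f)-\widehat\Psi_{j-1}(f)|\le Ch^2$.

Consequently, on $\Omega_j$,

$$
|\Delta_j|\le(1-a)|\Delta_{j-1}|+C\omega+2|\eta_j(w_jf)|+|\eta_j(f)-q_j(f)|.
$$

Given $\mathcal F_{j-1}$, the last two averages are centred, with variances at most $\rho_j/N$ and $1/N$. Since $\Omega_j\subset\Omega_{j-1}$,

$$
\mathbf E[|\Delta_j|\mathbf 1_{\Omega_j}]\le(1-a)\mathbf E[|\Delta_{j-1}|\mathbf 1_{\Omega_{j-1}}]+C\omega+2\,\mathbf E[(\rho_j/N)^{1/2}\mathbf 1_{\Omega_{j-1}}]. \tag{A.8}
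$$

Insert (A.7), sum the geometric series and add $2\mathbf P(\Omega_j^c)$. This proves the theorem under H4(a).

For the corollary, the last term of $r_N$ has exponent $(1-bs)\theta/2$. In case (i), $D<4$, which is equivalent to $(1-s/4)D/(D-s)>1$. In case (ii), the stated $b$ satisfies $bs<1$ and

$$
\frac{(1-bs)D}{2(D-s)}=2b=\kappa(D,s)\le\frac12 .
$$

In both cases it remains to take $\theta$ close to $D/(D-s)$. ∎

### Proof of Theorem 2

Take $a=1/(2\rho_1)$. We have

$$
bs<\frac sD\le\frac{2s}{d+2s}\le\frac12+\frac{s}{2d+2s}.
$$

We can therefore fix $\gamma\in(bs,s/D)$ and then $\tau>0$ with

$$
bs<\gamma(1-\tau),\qquad bs\tau<\frac12,\qquad bs-\frac{(1-\tau)^2s}{2d+2s}<\frac12 .
$$

Let $(\mathrm I_j)$ be the statement that $q_j$ is confined and that, for some $u_j\ge0$,

$$
w_j\le C_1\langle x\rangle^m+u_j,\qquad\pi(u_j)\le N^{-\delta_1},\qquad\pi(w_j>N^{1/2-\delta_1})\le\exp(-N^{\delta_1}).
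$$

Here $C_1$ is the larger of $1/\mu(g)$ and the constant in (3.2). Then $(\mathrm I_1)$ holds, and $(\mathrm I_j)$ implies $\rho_j\le C$. By Lemmas 1 and 2 and our choice of exponents, we can fix $\delta_1>0$ so that the following is true: under $(\mathrm I_j)$, w.o.p. $\alpha_j\ge a$ implies $(\mathrm I_{j+1})$.

Put $z_j=1-\varepsilon_{j-1}$ and $\Gamma_j=\int(z_j\pi-q_j)_+\,dx$. Thus $\Gamma_1=0$ and $z_{j+1}=\alpha_j+\beta_jz_j$. In Steps 1 and 2 we show that there is $\delta_2>0$ such that, under $(\mathrm I_j)$, w.o.p.

$$
\alpha_j\ge1/\rho_j-N^{-\delta_2},\qquad \Gamma_{j+1}\le\beta_j\Gamma_j+N^{-\delta_2}. \tag{A.9}
$$

Let $A=\{w_j\le N^{1/2-\delta_1}\}$. Since $q_j(A^c)\le\pi(A^c)$, w.o.p. all particles lie in $A$. We also use (3.1), which together with (A.2) gives $|\eta_j(\widehat w_j)-1|\le N^{-\delta}$.

*Step 1: the effective sample size.* Bernstein's inequality applied to $w_j^2\mathbf 1_A$ shows that $\eta_j(w_j^2)\le\rho_j+N^{-\delta}$ w.o.p.

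Where $\langle x\rangle^2\le1/h$, (A.1) gives $\widehat w_j^2\le(1+Ch)w_j^2$. Elsewhere $\widehat w_j\le C$ by confinement and H1, so $\widehat w_j^2\le w_j^2+C\omega t_j$ by (A.2). Hence $\eta_j(\widehat w_j^2)\le\rho_j+N^{-\delta}$. Since $\alpha_j=\eta_j(\widehat w_j)^2/\eta_j(\widehat w_j^2)$, the first part of (A.9) follows.

*Step 2: the posterior share of the proposal.* For an $\mathcal F_{j-1}$-measurable function $0\le p\le\pi$, define

$$
Tp=\frac1N\sum_i\frac{p(X_j^i)}{q_j(X_j^i)}K_h(\cdot-\widehat X_j^i).
$$

Define $T_0p$ in the same way, with the kernels centred at $X_j^i$. We claim that w.o.p.

$$
\|Tp-p*K_h\|_1\le N^{-\delta}. \tag{A.10}
$$

By H5, (A.1) and (A.2),

$$
\|Tp-T_0p\|_1\le C\eta_j(w_j\min\{1,h\langle x\rangle\})\le C(h+N^{-1/2})\eta_j(t_j).
$$

Let $p'=p\mathbf 1_A$. Then $T_0p=T_0p'$ w.o.p., and $\|p-p'\|_1\le\exp(-N^{\delta_1})$.

The function $T_0p'$ has conditional mean $p'*K_h$ and integrated variance at most $C\rho_j/(Nh^d)$. Apply the Cauchy–Schwarz inequality on $B(0,\ell)$, and the bound $(\pi*K_h)(|x|>\ell)\le C/\ell$ outside it. With $\ell=(Nh^d)^{1/(d+2)}$, this gives

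$$
\mathbf E\big[\|T_0p'-p'*K_h\|_1\mid\mathcal F_{j-1}\big]\le C\Big(\frac{\ell^d}{Nh^d}\Big)^{1/2}+\frac C\ell\le C(Nh^d)^{-1/(d+2)}.
$$

The right side is at most $N^{-\delta}$ because $bd<1$. Changing one particle changes the norm by at most $2N^{-1/2-\delta_1}$. McDiarmid's inequality, used as in Devroye [6], now proves (A.10).

Take $p=\min\{z_j\pi,q_j\}$, so that $\|z_j\pi-p\|_1=\Gamma_j$. Since $\widehat w_j\ge w_j$ and $p\le q_j$,

$$
q_{j+1}\ge\alpha_jT\pi/\eta_j(\widehat w_j)+\beta_jTp .
$$

It follows that

$$
\Gamma_{j+1}\le\alpha_j\|\pi-T\pi/\eta_j(\widehat w_j)\|_1+\beta_j\|z_j\pi-Tp\|_1 .
$$

By H5, $\|\pi*K_h-\pi\|_1\le Ch$. Applying (A.10) to $\pi$ and to $p$ gives the second part of (A.9).

*Step 3: the induction.* At $j=1$, (A.9) gives $\alpha_1\ge2a-N^{-\delta_2}\ge a$.

Let $j\ge2$. Suppose that $(\mathrm I_k)$ and (A.9) hold at all iterations $k\le j$, and that $\alpha_k\ge a$ for $k<j$. Then $\Gamma_j\le N^{-\delta_2}/a$ and $z_j\ge\alpha_1$.

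The function $\xi=(1-q_j/(z_j\pi))_+$ takes values in $[0,1]$. It satisfies $\pi(\xi)=\Gamma_j/z_j$ and $w_j\le1/z_j+w_j\xi$. By $(\mathrm I_j)$ and the Cauchy–Schwarz inequality,

$$
\rho_j\le1/z_j+C_1\pi(\langle x\rangle^m\xi)+\pi(u_j)\le1/z_j+C\Gamma_j^{1/2}+N^{-\delta_1}.
$$

Put $\zeta=N^{-\delta_3}$ with $\delta_3=\min\{\delta_1,\delta_2\}/3$. Then (A.9) gives $\alpha_j\ge z_j-\zeta\ge a$, so the induction continues.

Let $\Omega_j$ now be the intersection of all the events used up to iteration $j$. As before, $\mathbf P(\Omega_j^c)\le1/N$ for $j\le J_N$. On these events,

$$
\varepsilon_1\le1-1/\rho_1+\zeta,\qquad\varepsilon_k\le\varepsilon_{k-1}(\varepsilon_{k-1}+\zeta),\quad2\le k\le j. \tag{A.11}
$$

The derivation of (A.8) used $\alpha_j\ge a$ only on $\Omega_j$, so it applies here. Since $\rho_j\le C$ on $\Omega_{j-1}$, it yields

$$
\mathbf E|\widehat\Psi_j(f)-\pi(f)|\le C\|f\|_*\omega+|\mu(f)-\pi(f)|\,\mathbf E[\varepsilon_j\mathbf 1_{\Omega_j}].
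$$

Letting $N\to\infty$ in (A.11) proves the statement for fixed $j$.

*Step 4: the decay of $\varepsilon_j$.* Let $j_0$ be the first index with $\varepsilon_{j_0}<\sqrt\zeta$, and put $y_k=(1+\sqrt\zeta)\varepsilon_k$. Then $y_1\le1-a$, and $y_{k+1}\le y_k^2$ for $k<j_0$. Hence $\varepsilon_j\le(1-a)^{2^{j-1}}$ for $j\le j_0$.

Each later iteration multiplies $\varepsilon_j$ by at most $2\sqrt\zeta$. For a fixed integer $l>1/\delta_3$, we thus have $\varepsilon_j\le N^{-1/2}$ when $j\ge j_0+l$. Since $\varepsilon_j$ is nonincreasing, in all cases

$$
\varepsilon_j\le N^{-1/2}+(1-a)^{2^{j-1-l}}\quad\text{on }\Omega_j .
$$

This proves the theorem under H4(a). ∎

### Theorems 1 and 2 with the sample covariance

Consider an auxiliary algorithm that uses the sample covariance when $\eta_j(\langle x\rangle^2)\le6M/a+1$, and $\Sigma_j=0$ otherwise. By H1 it satisfies H4(a), so the results above apply to it. Run both algorithms with the same random numbers. They agree until the threshold is first exceeded. On $\Omega_J$, (3.1) shows that this can happen by iteration $J$ only if some particle has $\langle X_j^i\rangle>\Lambda=N^{1/4+1/(2s)}$.

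Each new particle is an updated particle plus $h\xi_j^i$, where $\xi_j^i$ has density $K$. For $J\le N^\delta\le h^{-2}$, (A.1) gives, in the auxiliary algorithm,

$$
\max_{j\le J,\,i}\langle X_j^i\rangle\le C\Big(\max_i\langle X_1^i\rangle+Jh\max_{j\le J,\,i}|\xi_j^i|\Big).
$$

By H3, the probability that this exceeds $\Lambda$ is at most

$$
N\mu(\langle x\rangle>c\Lambda)+CNJ(Jh/\Lambda)^s .
$$

Since $\Lambda^s=N^{(s+2)/4}$, this is at most $Ch^2$ by H1, provided that $\delta(1+s)\le(s-2)/4$.

The algorithms therefore agree up to iteration $J$ with probability at least $1-C\omega$. The bounds for $\widehat\Psi_j(f)$ transfer because $f$ is bounded. The bound for $S_j$ transfers because $S_j$ is the same in both algorithms when they agree up to iteration $j-1$, and $\mathbf E[|S_j-1|\mid\mathcal F_{j-1}]\le2$ always. ∎

### Proof of Theorem 3

Here $\widehat X_k^i=X_k^i$ and $\widehat w_k=w_k$. Put $\beta=1-\alpha$. Choose $0<s'<s''<s$ with $\kappa'=\kappa(d,s')<\kappa$. Then $1/4<\kappa'<1/2$. Put

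$$
\ell=d/s'>1,\qquad p=\ell/(\ell+1),\qquad\lambda=Nh^d .
$$

Fix $v\ne0$ with $c_v=\pi(\cos(v\cdot x))>0$, and let $f(x)=\cos(v\cdot x)-c_v$. Define

$$
e=\mathbf E|\widehat\Psi_{j-1}(f)|+\mathbf E|\widehat\Psi_j(f)|+\varpi_N+N^{-1/2}.
$$

It suffices to prove $e\ge cN^{-\kappa'}$. We may therefore assume $e\le N^{-\kappa'}$.

*Step 1: the bias forces a small bandwidth.* Let $k_h=\int\cos(hv\cdot u)K(u)\,du$ and $\Delta=(1-k_h)c_v$. Restricting the integral for $1-k_h$ to $|u|\le1/|v|$ shows that $\Delta\ge ch^2$. By symmetry of $K$,

$$
q_j(f)=k_h\widehat\Psi_{j-1}(f)-\Delta .
$$

Hence $\xi=\widehat\Psi_j(f)-\beta(\eta_j(f)+\Delta)$ satisfies $|\xi|\le C$ and $\mathbf E|\xi|\le Ce$. It follows that

$$
\mathbf E[S_j|\xi|]\le2\mathbf E|\xi|+C\,\mathbf E[S_j\mathbf 1\{S_j>2\}]\le Ce .
$$

Let $Y=\eta_j(w_jf)$. The definition of $\widehat\Psi_j$ gives $\alpha Y=\beta\Delta S_j+\xi S_j$. Since $\mathbf EY=0$ and $\mathbf ES_j=1$, we get $\Delta\le Ce$, and then

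$$
h^2\le CN^{-\kappa'},\qquad\mathbf E|Y|\le Ce. \tag{A.12}
$$

*Step 2: a measure of concentration.* We use a fractional moment argument. Fix $A_0$ so large that $\chi=\int(1+|u|/A_0)^{s''}K(u)\,du<1/\beta$. Let $\mathcal V$ be the class of positive functions with

$$
V(x+u)\le V(x)\big(1+|u|/(A_0h)\big)^{s''}\quad\text{for all }x,u .
$$

These functions are continuous, and $\mathcal V$ is closed under minima and positive multiples. For a finite measure $\nu$, define

$$
Q(\nu)=\inf_{V\in\mathcal V}\Big\{\nu(V)+\int V^{-\ell}dx\Big\}.
$$

This functional has the following properties.

1. $Q(\nu+\nu')\le Q(\nu)+Q(\nu')$. Use the minimum of two functions.
2. $Q(t\nu)=t^pQ(\nu)$ for $t>0$. Replace $V$ by $t^{p-1}V$.
3. $Q(\nu*K_h)\le\chi^pQ(\nu)$, since $(\nu*K_h)(V)\le\chi\nu(V)$.
4. $Q(\delta_x)\le Ch^{d(1-p)}$. Take $V=h^{d(1-p)}(1+|\cdot-x|/(A_0h))^{s''}$ and use $s''\ell>d$.
5. $\mathbf E[Q(\eta_k)\mid\mathcal F_{k-1}]\le Q(q_k)$, since $Q$ is an infimum of affine maps.
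6. $\int q^p\,dx\le Q(q)$ for a density $q$, since $q^p=(qV)^p(V^{-\ell})^{1-p}\le qV+V^{-\ell}$.

Both $Q(\eta_k)$ and $Q(q_{k+1})$ are upper semicontinuous in the positions and weights of the particles, and hence measurable.

Let $Q_k=\mathbf EQ(q_k)$. Any $N$ weights that sum to one have $p$th powers summing to at most $N^{1-p}$. Properties 1–4 therefore give $Q_2\le C\lambda^{1-p}$. With property 5, for $2\le k<j$,

$$
Q_{k+1}\le(\chi\beta)^pQ_k+Ch^{d(1-p)}\,\mathbf E\sum_i(\widehat W_k^i)^p .
$$

We have $\mathbf P(S_k<1/2)\le2\varpi_N$, and otherwise $\widehat W_k^i\le2w_k(X_k^i)/N$. Hence

$$
\mathbf E\sum_i(\widehat W_k^i)^p\le2N^{1-p}\Big(\varpi_N+\mathbf E\int\pi^pq_k^{1-p}dx\Big)\le CN^{1-p}(\varpi_N+Q_k^{1/\ell}).
$$

The last step uses Hölder's inequality with exponent $\ell$, property 6 and Jensen's inequality. The factor $\int\pi^{p\ell/(\ell-1)}dx$ is finite because $\pi$ is bounded and the exponent exceeds one.

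By Young's inequality, there is a constant $\varrho<1$ with

$$
Q_{k+1}\le\varrho Q_k+C\lambda^{p/(\ell-1)}+C\lambda^{1-p}\varpi_N .
$$

Since $j\ge(\log N)^2$, both $\varrho^{j-2}$ and $\varpi_N$ are at most $N^{-\kappa'}$. Iterating gives

$$
Q_j^{1/p}\le C\lambda^{1/(\ell-1)}+C\lambda^{1/\ell}N^{-\kappa'(1+1/\ell)}.
$$

The definition of $\kappa'$ gives $1-\kappa'd/2=(2\kappa'-1)(\ell-1)$. By (A.12), $\lambda\le CN^{(2\kappa'-1)(\ell-1)}$. The two terms above are thus bounded by constant multiples of powers of $N$, with exponents

$$
2\kappa'-1\qquad\text{and}\qquad2\kappa'-1+(1-3\kappa')/\ell-\kappa' .
$$

The second exponent is at most the first, since $\kappa'>1/4$ and $\ell>1$. Therefore

$$
NQ_j^{1/p}\le CN^{2\kappa'}. \tag{A.13}
$$

*Step 3: concentration forces a sampling error.* Fix a ball $U$ with $\pi(|f|\mathbf 1_U)>0$. Let $A=\{x\in U:q_j(x)^p\le C_2Q_j\}$. By property 6, the expected volume of $U\setminus A$ is at most $1/C_2$. Since $\pi|f|$ is bounded, a large fixed $C_2$ gives $\mathbf E\,\pi(|f|\mathbf 1_A)\ge c$. By (A.13), $Nq_j(A)\le CN^{2\kappa'}$.

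Let $Y_i=(w_jf)(X_j^i)$, and let $n_A$ be the number of particles in $A$. Given $\mathcal F_{j-1}$, the $Y_i$ are independent and centred. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give, with $0/0=0$,

$$
\mathbf E[|Y|\mid\mathcal F_{j-1}]\ge\frac cN\sum_i\mathbf E\Big[\frac{|Y_i|\mathbf 1_A(X_j^i)}{\sqrt{n_A}}\Bigm|\mathcal F_{j-1}\Big]\ge\frac{c\,\pi(|f|\mathbf 1_A)}{\sqrt{1+Nq_j(A)}} .
$$

In the last step we condition on $X_j^i\in A$ and apply Jensen's inequality to the number of other particles in $A$. Hence $\mathbf E|Y|\ge cN^{-\kappa'}$, and (A.12) gives $e\ge cN^{-\kappa'}$.

Finally, suppose the additional assumptions hold. The algorithm coincides with the one for $\Sigma_k=0$, so Lemma 1 applies. When $q_k$ is confined, $S_k\le N$, and $|S_k-1|\le1/2$ w.o.p. Otherwise the conditional mean of $|S_k-1|$ is at most $2$, and this case has probability at most $1/N$. Thus $\varpi_N\le C/N$, which is negligible against $N^{-\kappa'}$. ∎

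## References

1. Aeckerle-Willems, C., Klebanov, I., Weissmann, S.: Error bounds for importance sampling with estimated proposal distributions. arXiv:2605.19989 (2026)
2. Bianchi, P., Delyon, B., Portier, F., Priser, V.: Stochastic mirror descent for nonparametric adaptive importance sampling. arXiv:2409.13272 (2024)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
4. Chow, Y.S., Teicher, H.: Probability Theory: Independence, Interchangeability, Martingales, 3rd edn. Springer (1997)
5. Delyon, B., Portier, F.: Safe adaptive importance sampling: a mixture approach. Ann. Stat. **49**(2), 885–917 (2021)
6. Devroye, L.: Exponential inequalities in nonparametric estimation. In: Nonparametric Functional Estimation and Related Topics, pp. 31–44. Kluwer (1991)
7. Givens, G., Raftery, A.: Local adaptive importance sampling for multivariate densities with strong nonlinear relationships. J. Am. Stat. Assoc. **91**(433), 132–141 (1996)
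8. Hall, P.: On Kullback–Leibler loss and density estimation. Ann. Stat. **15**(4), 1491–1519 (1987)
9. Klebanov, I., Schillings, C., Wrischnig, D.: Mixture-weighted ensemble Kalman filter with quasi-Monte Carlo transport. arXiv:2601.18992 (2026)
10. Korba, A., Portier, F.: Adaptive importance sampling meets mirror descent: a bias-variance tradeoff. In: AISTATS (2022). arXiv:2110.15590
11. Maurer, A.: A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math. **4**(1), Article 15 (2003)
12. Stordal, A.S.: Iterative Bayesian inversion with Gaussian mixtures: finite sample implementation and large sample asymptotics. Comput. Geosci. **19**, 1–15 (2015)
13. Stordal, A.S., Karlsen, H.A.: Large sample properties of the adaptive Gaussian mixture filter. Mon. Weather Rev. **145** (2017)
14. Stordal, A.S., Karlsen, H.A., Nævdal, G., Skaug, H.J., Vallès, B.: Bridging the ensemble Kalman filter and particle filters. Comput. Geosci. **15**(2), 293–305 (2011)
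15. West, M.: Approximating posterior distributions by mixtures. J. R. Stat. Soc. B **55**(2), 409–422 (1993)
16. Zhang, P.: Nonparametric importance sampling. J. Am. Stat. Assoc. **91**(435), 1245–1253 (1996)
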